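# Provable Scaling Laws for In-Context Nonlinear Regression with Deep Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can estimate a nonlinear function from examples in their prompt. Existing analyses of how training produces this ability mostly concern one attention layer, while statistically optimal guarantees for deep transformers assume that a nonconvex risk has been minimized. We determine the whole learning curve of a residual softmax attention network of any fixed depth $D$, whose untied query–key matrices are trained simultaneously by gradient descent from zero. For tasks of smoothness $s$ on a hidden $m$-dimensional sphere and prompts of $N$ noisy examples, the loss after $t$ steps is of exact order $t^{-\gamma/(\gamma+2)}+N^{-2\gamma/(2\gamma+m)}$, where $\gamma=\min\{s,2D\}$. Explicit logarithms appear at the phase transition $s=2D$. When $D>s/2$, gradient descent comes within a constant factor of the globally optimal loss, without early stopping. The trained network is then minimax rate-optimal on unseen functions and unseen smooth input densities. The law also holds for finite pretraining sets with data augmentation.

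## 1 Introduction

A pretrained transformer can perform a new task after reading a few input–output pairs, with its weights unchanged. This is *in-context learning (ICL)*. Regression has become the standard setting in which to study it [1].

Li, Duan and Liang [2] asked which properties of nonlinear tasks control ICL training, and how training leads to accurate prediction. They studied one softmax layer with noiseless labels and inputs from a finite set. In that model the query already occurs in the prompt, and attention learns to retrieve its label. They left multiple layers and richer token distributions open.

With continuous inputs and noisy labels, the network must estimate a value that it has never observed. Deep transformers can represent optimal estimators for this problem, and empirical risk minimizers attain optimal or nearly optimal rates [3–6]. These results do not show that gradient descent finds such weights. Ching et al. [4] identify the training dynamics as a separate, challenging problem.

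We address two questions: (1) How do task regularity, depth, training time and prompt length jointly determine the loss? (2) Does gradient descent train a deep softmax network into a statistically optimal in-context learner? For $s\ne2D$ and step size $\eta$, our answer is the two-sided law

$$
\mathcal L(Q^{(t)})\asymp(1+\eta t)^{-\frac{\gamma}{\gamma+2}}+N^{-\frac{2\gamma}{2\gamma+m}},\qquad \gamma=\min\{s,2D\},\tag{1}
$$

valid for every $t\ge0$. Our contributions are as follows.

- *A Sharp Learning Curve at Every Depth:* We prove (1) for simultaneous training of untied layers, at finite prompt length and constant step size. The constants do not depend on the ambient dimension.

- *A Phase Transition between Depth and Smoothness:* Additional layers improve both exponents until $2D$ reaches $s$. Further depth changes neither exponent.

- *Statistical Optimality through Training:* For every $s>0$, any depth $D>s/2$ yields the optimal rate $N^{-2s/(2s+m)}$, with no logarithmic loss. With data augmentation, $O(N^{2s/(2s+m)}\log^2N)$ pretraining prompts suffice.

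- *Analysis Techniques for Untied Layers:* An invariant for order statistics shows that enough layers stay comparably sharp, whatever the others do. A random-walk argument shows that layers cannot cancel one another's noise.

## 2 Related Works

**In-context nonparametric regression.** Kim, Nakamaki and Suzuki [3], Ching et al. [4], Seo and Kim [5], and Anato, Sakai and Imaizumi [6] obtain optimal or nearly optimal rates by approximation and generalization arguments. For Hölder smoothness $s$ in dimension $m$, the empirical risk minimizer in [4] uses $\Theta(\log N)$ layers and order $N^{2s/(2s+m)}\log^3N$ prompts. That result permits rougher input densities than ours and requires no lower bound on the task spectrum. Collins et al. [7] relate the optimal window of one softmax layer to the Lipschitz constant and the noise level.

**Theoretical analysis of ICL learning dynamics.** Convergence results for one attention layer cover linear regression [8, 9], nonlinear tasks on finite feature sets [2], nearest-neighbor prediction [10] and decision stumps [11]. Gatmiry et al. [12] analyze looped linear attention. Bordelon, Letey and Pehlevan [13] derive scaling laws in depth, context and time for linear attention on linear tasks. Liu, Kangaslahti and Gore [14] connect the sharpening of softmax attention to power-law training curves. We know of no earlier rigorous two-sided learning curve for jointly trained softmax layers on nonparametric tasks.

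**Residual smoothing.** Repeated smoothing of residuals is classical, under the names twicing and $L_2$ boosting [15]. Its bias reduction for kernel regression is studied in [16, 17]. Connections with attention appear in [18–20]. This forward-pass mechanism is not our contribution. Our results concern how training finds the attention weights, how long this takes, and where it stops.

**Notations.** We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. Positive constants $c,C$ may depend on $m,D,s,\sigma$ and the constants in the assumptions. They never depend on $N,t,\eta$ or $d$. Put $\langle w\rangle=1+|w|$.

Let $\mathbb S\subset\mathbb R^{m+1}$ be the unit sphere, $m\ge1$, with uniform probability measure $\pi$. For functions, $\|\cdot\|$ is the $L^2(\pi)$ norm. The projection onto spherical harmonics of degree $k$ is $P_k$. Its rank is $d_k\asymp k^{m-1}$ for $k\ge1$. Sobolev norms are $\|g\|_{H^a}^2=\sum_k(1+k)^{2a}\|P_kg\|^2$.

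## 3 System Model

### 3.1 In-Context Learning Problem Setup

**Feature embeddings.** An input is $x=Uu+z\in\mathbb R^d$. The unknown matrix $U\in\mathbb R^{d\times(m+1)}$ has orthonormal columns and is shared by all tasks. The relevant feature $u$ has law $\pi$. The nuisance $z$ is independent of $u$ and has an arbitrary bounded distribution on the orthogonal complement of the range of $U$.

A prompt contains i.i.d. inputs $x_1,\dots,x_{N+1}$, the last being the query, and labels $y_i=f(u_i)+\xi_i$ for $i\le N$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The task $f$, the inputs and the noises are independent.

**Non-degenerate $s$-smooth regression functions.** The task is a random continuous function on $\mathbb S$ with the following properties.

- **(A1)** The sub-Gaussian norm of $f(u)$ is bounded uniformly in $u$.
- **(A2)** $\mu_k:=\mathbb E\|P_kf\|^2\asymp k^{-2s-1}$ for $k\ge1$, where $s>0$.
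- **(A3)** $\mathbb E[f(u)f(u')]$ depends only on $u\cdot u'$.

Under (A2), the best polynomial approximation of degree $k$ has mean squared error of order $k^{-2s}$. Matérn Gaussian processes on the sphere satisfy all three assumptions, for every $s>0$.

**Non-uniform inputs.** Two results allow $u$ to have a density $p$ with respect to $\pi$. Fix any $0<c_p\le1\le C_p$. Let $\mathcal P$ be the class of densities with $p\ge c_p$ and $\|p\|_{H^{2D+m+2}}\le C_p$.

### 3.2 Multi-Layer Transformer

Token $a\in[N+1]$ attends to the other labeled tokens, $I_a=[N]\setminus\{a\}$. Layer $\ell$ has its own matrix $Q_\ell\in\mathbb R^{d\times d}$ and attention weights

$$
(A_\ell)_{ai}=\frac{\mathbf 1\{i\in I_a\}\exp(x_i^\top Q_\ell x_a)}{\sum_{i'\in I_a}\exp(x_{i'}^\top Q_\ell x_a)}.\tag{2}
$$

As in [2], the value matrix is fixed and acts only on the label coordinate. With residual connections, the network computes

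$$
\mathbf y^0=(y_1,\dots,y_N,0)^\top,\qquad \mathbf y^\ell=(I-A_\ell)\mathbf y^{\ell-1},\qquad \hat y=-\mathbf y^D_{N+1}.
$$

For $D=1$ this is exactly the predictor of [2]. We train all entries of $Q=(Q_1,\dots,Q_D)$ by gradient descent:

$$
\mathcal L(Q)=\mathbb E\big(\hat y-f(u_{N+1})\big)^2,\qquad Q^{(t+1)}=Q^{(t)}-\eta\nabla\mathcal L(Q^{(t)}),\qquad Q^{(0)}=0.\tag{3}
$$

## 4 Main Results of ICL Convergence

We first identify the subspace in which training takes place, using a symmetry argument of the kind found in [10, 21]. For $\mathbf w\in\mathbb R^D$, write $\mathcal L(\mathbf w)$ for the loss at $Q_\ell=w_\ell UU^\top$.

**Lemma 1.** *The iterates of (3) satisfy $Q_\ell^{(t)}=w_\ell^{(t)}UU^\top$, where, with $F=\mathcal L$,*

$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\tfrac{\eta}{m+1}\nabla F(\mathbf w^{(t)}).\tag{4}
$$

For an infinite prompt, a layer of weight $w$ averages labels by the operator

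$$
S_wg(u)=\int K_w(u,u')g(u')\,d\pi(u'),\qquad K_w(u,u')=\frac{e^{wu\cdot u'}}{\int e^{wu\cdot u''}d\pi(u'')}.
$$

Let $\lambda_k(w)$ be its eigenvalue on harmonics of degree $k$. Define the squared bias, the largest sharpness and the variance scale by

$$
B=\sum_{k\ge1}\mu_k\prod_{\ell=1}^D\big(1-\lambda_k(w_\ell)\big)^2,\qquad W=\max_\ell\langle w_\ell\rangle,\qquad V=V(W)=\frac{W^{m/2}}N.\tag{5}
$$

Put $\gamma=\min\{s,2D\}$ and $\overline W=N^{2/(\gamma+m)}$. We call $\{\mathbf w:W\le\overline W\}$ *the box*. Throughout, $N$ exceeds a sufficiently large constant.

**Lemma 2.** *On the box, $\mathcal L(\mathbf w)\asymp B+V$. For every $\mathbf w\in\mathbb R^D$, $\mathcal L(\mathbf w)\gtrsim V(\min\{W,\overline W\})$.*

Lemmas 1 and 2 are proved in Appendices B and C. To include the critical case, let $\iota=\mathbf 1\{s=2D\}$ and set

$$
\mathcal E(\tau)=\tau^{-\frac\gamma{\gamma+2}}\big(\log(e\tau)\big)^{\frac{2\iota}{\gamma+2}},\qquad \varepsilon_N=N^{-\frac{2\gamma}{2\gamma+m}}(\log N)^{\frac{\iota m}{2\gamma+m}}.
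$$

**Theorem 1 (Scaling law).** *Assume (A1)–(A3). There is a constant $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and all $t\ge0$,*

$$
\mathcal L(Q^{(t)})\asymp\mathcal E(1+\eta t)+\varepsilon_N.
$$

The proof is in Appendix E. For $s\ne2D$ this is (1), and the loss reaches its final order after $\Theta(\eta^{-1}N^{(2\gamma+4)/(2\gamma+m)})$ steps.

There are two regimes. In the **smoothness-limited regime** $s<2D$, the exponents are set by the tasks. In the **depth-limited regime** $s>2D$, they are set by the architecture. The amplitude of the tasks plays a different role: multiplying all labels and targets by $L$ has the same effect on the iterates as replacing $\eta$ by $\eta L^2$.

**Theorem 2 (Optimality).** *Assume (A1)–(A3).*

*(a) Networks of every depth, with arbitrary matrices $Q_\ell$, have loss $\gtrsim N^{-2s/(2s+m)}$. If $f$ is a centered Gaussian process, this holds for every measurable predictor.*

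*(b) At depth $D$, every $\mathbf w\in\mathbb R^D$ has $\mathcal L(\mathbf w)\gtrsim\varepsilon_N$.*

*(c) At depth one, every matrix $Q_1$ has loss $\gtrsim N^{-4/(4+m)}$.*

The proof is in Appendix F. For $D>s/2$, gradient descent therefore reaches the global infimum of the loss up to a constant factor. For Gaussian tasks it reaches the Bayes risk up to a constant factor. If $s>2$, two trained layers beat every one-layer model by a power of $N$.

The next result removes both the population gradient and assumption (A3). Take $d=m+1$ and $U=I$. Draw $M$ independent prompts, each with a noisy target $y_{N+1}=f(u_{N+1})+\xi_{N+1}$. Augment each prompt by applying every signed permutation of coordinates to all of its inputs. Let $\widehat{\mathcal L}$ be the average of $(\hat y-y_{N+1})^2$ over the resulting set. The copies need not be formed: the proof shows that this is equivalent to training one inverse temperature per layer on the original prompts.

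**Theorem 3 (Finite pretraining set).** *Assume (A1) and (A2), and let $M\ge C\varepsilon_N^{-1}\log^2N$. With probability at least $1-1/N$, gradient descent on $\widehat{\mathcal L}$ from zero satisfies the conclusion of Theorem 1 for the population loss, simultaneously for all $t$.*

The proof is in Appendix G. The inputs within a prompt also need not be uniform.

**Theorem 4 (Prompt-dependent input distributions).** *Assume (A1)–(A3), $s<2D$, $d=m+1$ and $U=I$. Let each prompt have its own input density $p\in\mathcal P$, drawn independently of $f$ from any orthogonally invariant law. There is a constant $w_0$ such that Theorem 1 holds with the initialization $Q_\ell^{(0)}=w_0I$.*

The proof is in Appendix H. Finally, the trained network is optimal well beyond its training distribution.

**Proposition 1 (Unseen tasks and inputs).** *Let $s\ne2D$. Train as in Theorem 1, or on the event in Theorem 3, for any $t\ge C\eta^{-1}N^{(2\gamma+4)/(2\gamma+m)}$ steps. On a new prompt with regression function $g$ and input density $p$,*

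$$
\sup_{\|g\|_{H^\gamma}\le1}\ \sup_{p\in\mathcal P}\ \mathbb E\big(\hat y-g(u_{N+1})\big)^2\lesssim N^{-\frac{2\gamma}{2\gamma+m}}.
$$

This is the classical minimax rate for smoothness $\gamma$ in dimension $m$ [22]. The proof is in Appendix I.

## 5 Analysis of Convergence Dynamics

### 5.1 Gradients of Attention Weights

The matrices $A_\ell$ do not commute, so the weights need not remain equal. We control only the sharpest layers, and we allow the others to lag or become negative.

Let $j=\min\{\lfloor s/2\rfloor+1,D\}$, and let $v$ be the $j$-th largest of $1+w_1,\dots,1+w_D$. Call layer $\ell$ *leading* if $1+w_\ell\ge v$. Define

$$
\tilde\partial_\ell=\langle w_\ell\rangle\frac{\partial}{\partial w_\ell},\qquad \Phi(W)=W^{-\gamma}\big(\log(eW)\big)^\iota,\qquad W_*=\big(N(\log N)^\iota\big)^{\frac2{2\gamma+m}}.
$$

The function $\Phi$ is decreasing, $\Phi(W_*)\asymp V(W_*)=\varepsilon_N$, and $\overline W/W_*\to\infty$.

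**Lemma 3.** *(a) For all $\mathbf w$ and $\ell$, $\Phi(W)\lesssim B\lesssim1$ and $|\tilde\partial_\ell B|\lesssim B$.*

*(b) If $v\ge1$, then $B\lesssim\Phi(v)$, and every leading layer satisfies $-\tilde\partial_\ell B\gtrsim B/\log(eW/v)$.*

*(c) On the box, $|\tilde\partial_\ell\mathcal L-\tilde\partial_\ell B|\lesssim\sqrt{BV}+V$.*

The proof is in Appendix D. Lemmas 2 and 3 do not use (A3).

### 5.2 Convergence Dynamics while Bias Dominates

By Lemma 3, $v^2$ grows almost as fast as $W^2$ while bias dominates. This prevents the leading layers from separating. We state the result for a general objective $F$, since it will be used for three objectives. A subscript $t$ denotes evaluation at $\mathbf w^{(t)}$.

**Proposition 2 (Phase I: Balanced sharpening).** *There are constants $\rho,\delta\in(0,1)$ with the following property. Run (4) from $(w_0,\dots,w_0)$, where $w_0\ge0$ and $0<\eta\le1$. Let $W_{\rm e}\ge1+w_0$, and suppose that*

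$$
\max_\ell|\tilde\partial_\ell F-\tilde\partial_\ell B|\le\delta B\quad\text{whenever } v\ge\max\{1+w_0,\rho W\}\text{ and }W\le W_{\rm e}.\tag{6}
$$

*Then $T=\min\{t:W_t>W_{\rm e}\}$ is finite and $W_T\le W_{\rm e}+C$. For $t\le T$, we have $v_t\ge\max\{1+w_0,\rho W_t\}$ and*

$$
W_t^2/\Phi(W_t)\asymp1+\eta t,\qquad B_t\asymp\Phi(W_t)\asymp\mathcal E(1+\eta t).
$$

*The constants in the last display may depend on $w_0$.*

### 5.3 Transition to the Statistical Limit

Once $W$ reaches order $W_*$, further sharpening by a large factor would increase the loss. Gradient descent thus selects the attention window without a stopping rule.

**Proposition 3 (Phase II: Confinement).** *Suppose that $F\asymp B+V$ and $\|\nabla F\|+\|\nabla^2F\|\lesssim1$ on the box. Suppose also that $\mathbf w^{(T)}$ is in the box and $F(\mathbf w^{(T)})\lesssim\varepsilon_N$. If $\eta$ is below a constant, then $W_t\asymp W_*$ and $B_t+V_t\asymp\varepsilon_N$ for all $t\ge T$.*

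Both propositions are proved in Appendix E.

## 6 Conclusions and Limitations

In this model, the single number $\min\{s,2D\}$ determines how tasks and depth affect both the speed of pretraining and the accuracy of ICL. With enough layers, gradient descent produces a rate-optimal nonparametric estimator.

The network has one head per layer, fixed value matrices and no feed-forward blocks. Symmetry of the data, or augmentation, keeps training in a $D$-dimensional subspace, and we do not prove stability under perturbations that leave it. For $D\ge2$, the lower bound of Theorem 2(b) covers this subspace, which contains every iterate, but not arbitrary matrices. Our constants are not uniform in $D$ or $m$.

# Appendix

Appendix A collects estimates for attention operators. Appendices B–D prove Lemmas 1–3. Appendix E analyzes the two phases and deduces Theorem 1. Appendices F–I prove the remaining results.

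## A Auxiliary Lemmas

For a scalar weight $w$, write $\tilde\partial=\langle w\rangle\partial_w$. Let $\varsigma$ be the sign of $w$, with $\varsigma=1$ at zero, and put

$$
\theta(u,u')=\langle w\rangle(1-\varsigma u\cdot u')=\tfrac12\langle w\rangle|u'-\varsigma u|^2.
$$

Under $\pi$, the variable $\zeta=1-\varsigma u\cdot u'$ has density proportional to $(\zeta(2-\zeta))^{m/2-1}$ on $[0,2]$. Also $\tilde\partial K_w=-\varsigma(\theta-\int\theta K_w\,d\pi)K_w$. Hence, for each fixed $n$,

$$
K_w\asymp\langle w\rangle^{m/2}e^{-\theta},\qquad (1+\theta)^nK_w\lesssim K_{w/2},\qquad |\tilde\partial K_w|\lesssim(1+\theta)K_w.\tag{7}
$$

Write $\mathsf{err}=f(u_{N+1})-\hat y$. The entries of an attention matrix satisfy $|\partial_w^nA_{ai}|\lesssim A_{ai}$ for $n\le3$. This gives the following fact.

**Coefficient bound.** The error and its derivatives in $\mathbf w$ up to order three are linear combinations of $y_1,\dots,y_N,f(u_{N+1})$. The coefficients depend only on $\mathbf w$ and the inputs, and have $\ell^1$ norm $\lesssim1$.

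Under (A1) it follows, for any input distribution, that

$$
\sup_{\mathbf w}\big(\|\nabla\mathcal L(\mathbf w)\|+\|\nabla^2\mathcal L(\mathbf w)\|\big)\lesssim1.\tag{8}
$$

**Lemma 4.** *We have $\lambda_0=1$ and $\lambda_k(-w)=(-1)^k\lambda_k(w)$. For $w\ge0$ and $k\ge1$,*

$$
0\le\lambda_k<1,\qquad 1-\lambda_k\asymp\min\{1,k^2/\langle w\rangle\},\qquad 0\le\tilde\partial\lambda_k\lesssim1-\lambda_k.
$$

*There is $c_0\in(0,1)$ such that also $\tilde\partial\lambda_k\gtrsim1-\lambda_k$ whenever $k=1$ or $k^2\le c_0\langle w\rangle$.*

*Proof.* Let $G_k$ be the Gegenbauer polynomial of $\mathbb S$, normalized by $G_k(1)=1$. It has the parity of $k$, is bounded by one on $[-1,1]$, and has $G_k'(1)=k(k+m-1)/m$. The Funk–Hecke formula gives $\lambda_k(w)=\int G_k(u\cdot u')K_w(u,u')\,d\pi(u')$, which proves the first sentence.

For $w>0$ this integral equals the Bessel ratio $I_{k+\nu}(w)/I_\nu(w)$, with $\nu=(m-1)/2$. Each ratio $I_{a+1}(w)/I_a(w)$ is the mean of the density proportional to $e^{wx}(1-x^2)^{a-1/2}$ on $[-1,1]$. It therefore lies in $[0,1)$ and increases with $w$. Since $\lambda_k$ is a product of $k$ such ratios, it lies in $[0,1)$, increases with $w$, and decreases with $k$.

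Under $K_w(u,\cdot)\pi$, the variable $w\zeta$ converges with all moments to a Gamma$(m/2)$ variable as $w\to\infty$. By continuity on bounded intervals, $\mathbb E\zeta^n\asymp\langle w\rangle^{-n}$ for $n\le4$ and $\operatorname{Var}\zeta\asymp\langle w\rangle^{-2}$, for all $w\ge0$.

Put $\chi=1-G_k(1-\zeta)$, so that $1-\lambda_k=\mathbb E\chi$ and $\lambda_k'=\operatorname{Cov}(\chi,\zeta)$. Markov's polynomial inequality gives $|G_k'|\le k^2$ and $|G_k''|\le k^4$. Thus

$$
0\le\chi\le\min\{2,k^2\zeta\},\qquad |\chi-G_k'(1)\zeta|\le k^4\zeta^2.
$$

The first estimate and Cauchy–Schwarz bound both $1-\lambda_k$ and $\tilde\partial\lambda_k$ by $C\min\{1,k^2/\langle w\rangle\}$. The second bounds both below by $ck^2/\langle w\rangle$ when $k^2\le c_0\langle w\rangle$. The same lower bounds hold for $k=1$, where $\chi=\zeta$. For the remaining $k$, comparison with degree $\max\{1,\lfloor\sqrt{c_0\langle w\rangle}\rfloor\}$ gives $1-\lambda_k\gtrsim1$. ∎

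For $p\in\mathcal P$, define

$$
S_{w,p}g=\frac{S_w(pg)}{S_wp},\qquad R_{w,p}=I-S_{w,p},\qquad \mathcal R_p=R_{w_D,p}\cdots R_{w_1,p}.
$$

Write $\mathcal R$ for $\mathcal R_p$ with $p\equiv1$, so that $B=\mathbb E\|\mathcal Rf\|^2$. Put $\omega=1+\max\{w,0\}$, and define $\omega_\ell$ from $w_\ell$ in the same way.

**Lemma 5.** *Let $p\in\mathcal P$, $w\in\mathbb R$, $a\ge0$, $0\le b\le2$ and $a+b\le2D$. Both $R_{w,p}$ and $\tilde\partial R_{w,p}$ map $H^{a+b}$ to $H^a$ with norm $\lesssim\omega^{-b/2}$.*

*Proof.* By Lemma 4, the eigenvalues of $I-S_w$ and $\tilde\partial S_w$ have absolute value $\lesssim\min\{1,k^2/\omega\}\le(k^2/\omega)^{b/2}$ for $k\ge1$, and vanish for $k=0$. This proves the claim for $p\equiv1$ and every real $a$. In general,

$$
R_{w,p}g=\frac{(I-S_w)(pg)-g\,(I-S_w)p}{S_wp}.
$$

Let $r=2D+m$. Since $r>m/2$, the space $H^r$ is an algebra, and its elements are bounded multipliers on $H^{a'}$ for $0\le a'\le r$. The functions $(I-S_w)p$ and $\tilde\partial S_wp$ have $H^r$ norm $\lesssim\omega^{-1}$. Since $S_wp\ge c_p$, both $1/S_wp$ and $\tilde\partial(1/S_wp)$ have bounded $H^r$ norm. Apply these bounds to the displayed identity and its derivative. ∎

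We next compare finite and infinite prompts. Let the features have density $p\in\mathcal P$. Let $\mathcal G$ be the event that

$$
c\le\frac1N\sum_{i\in I_a}K_w(u,u_i)\le C\quad\text{for all }u\in\mathbb S,\ \langle w\rangle\le\overline W,\ a\in[N+1].
$$

This event depends only on $u_1,\dots,u_N$. Each summand has mean of order one and lies in $[0,C\overline W^{m/2}]$, and $N/\overline W^{m/2}=N^{\gamma/(\gamma+m)}$. The summands have Lipschitz constants in $(u,w)$ that are polynomial in $N$. Chernoff's bound on a net of polynomial size therefore gives

$$
\mathbb P(\mathcal G^c\mid u_i)\le e^{-N^c}\quad\text{for every }i.\tag{9}
$$

Conditioning on or omitting a point is harmless because it changes each average by $o(1)$.

For an attention matrix of weight $w$, we have $\tilde\partial A_{ai}=-\varsigma A_{ai}(\theta_{ai}-\sum_{i'}A_{ai'}\theta_{ai'})$, where $\theta_{ai}=\theta(u_a,u_i)$. On $\mathcal G$ and for $\langle w\rangle\le\overline W$, (7) yields

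$$
A_{ai}\lesssim\frac{K_w(u_a,u_i)}N,\qquad \sum_iA_{ai}\theta_{ai}\lesssim1,\qquad |\tilde\partial A_{ai}|\lesssim\frac{K_{w/2}(u_a,u_i)}N.\tag{10}
$$

**Lemma 6.** *Let $p\in\mathcal P$. Let $f$ be any random function, independent of the inputs and noises, with $\mathbb E\|f\|^2\lesssim1$. On the box, $\Delta=\mathsf{err}-\mathcal R_pf(u_{N+1})$ satisfies*

$$
\mathbb E\Delta^2+\sum_\ell\mathbb E(\tilde\partial_\ell\Delta)^2\lesssim V.
$$

*Proof.* For a random vector $X\in\mathbb R^{N+1}$ whose first $N$ entries do not involve the query, put

$$
[X]^2=\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\frac1N\sum_{i\le N}X_i^2+X_{N+1}^2\Big)\Big].
$$

On $\mathcal G$, (10) and Cauchy–Schwarz bound both $(AX)_a^2$ and $((\tilde\partial A)X)_a^2$ by $CN^{-1}\sum_{i\le N}K_{w/2}(u_a,u_i)X_i^2$. Average over $a\le N$ using $\mathcal G$, and integrate over the query for $a=N+1$. This gives

$$
[AX]+[(\tilde\partial A)X]\lesssim[X].\tag{11}
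$$

Set $g_0=f$ and $g_\ell=R_{w_\ell,p}g_{\ell-1}$. Let $\mathbf g_\ell=(g_\ell(u_a))_{a\le N+1}$ and $\boldsymbol\xi=(\xi_1,\dots,\xi_N,0)^\top$. Define

$$
X^\ell=(I-A_\ell)\cdots(I-A_1)(\mathbf g_0+\boldsymbol\xi)-\mathbf g_\ell-\boldsymbol\xi.
$$

No token attends to the query, so $X^D_{N+1}=\Delta$. Moreover $X^0=0$ and $X^\ell=(I-A_\ell)X^{\ell-1}-Y^\ell$, where

$$
Y^\ell_a=\frac{N^{-1}\sum_{i\in I_a}K_{w_\ell}(u_a,u_i)\big(g_{\ell-1}(u_i)+\xi_i-S_{w_\ell,p}g_{\ell-1}(u_a)\big)}{N^{-1}\sum_{i\in I_a}K_{w_\ell}(u_a,u_i)}.
$$

Given $(f,u_a)$, the summands in the numerator are independent and centered, for every $\mathbf w$. So are their derivatives $\tilde\partial_n$, for each layer $n$.

By (7), $K_w^2+(\tilde\partial K_w)^2\lesssim\langle w\rangle^{m/2}K_{w/2}$. By Lemma 5, the functions $g_{\ell-1}$ and $S_{w_\ell,p}g_{\ell-1}$, and their derivatives $\tilde\partial_n$, have norm $\lesssim\|f\|$. Each summand and each such derivative therefore has second moment $\lesssim W^{m/2}$.

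On $\mathcal G$, the denominator is bounded below and its scaled derivative is bounded. Hence $[Y^\ell]^2+[\tilde\partial_nY^\ell]^2\lesssim V$. Induction with (11), applied to the recursion and its derivative, gives $[X^D]^2+[\tilde\partial_nX^D]^2\lesssim V$.

On $\mathcal G^c$, the coefficient bound gives $|\mathsf{err}|+|\tilde\partial_n\mathsf{err}|\lesssim\overline W(\sum_{i\le N}|y_i|+|f(u_{N+1})|)$. Also $\mathcal R_pf(u_{N+1})$ and its scaled derivatives are independent of $\mathcal G$ and have bounded second moments. By (9), this event contributes $o(1/N)=o(V)$. ∎

## B Proof of Lemma 1

Suppose $Q_\ell=w_\ell UU^\top$ for every $\ell$, and fix a layer. Let $c_{ai}$ be the derivative of $\mathsf{err}^2$ with respect to the score $x_i^\top Q_\ell x_a$. Then

$$
\nabla_{Q_\ell}\mathsf{err}^2=\sum_a\sum_{i\in I_a}c_{ai}\,x_ix_a^\top,\qquad \sum_{i\in I_a}c_{ai}=0.\tag{12}
$$

The second identity holds because softmax is unchanged by a common shift of its scores.

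Each $c_{ai}$ is a quadratic form in the labels and the target, with coefficients determined by the Gram matrix of the features. By (A3), its expectation given all inputs depends only on that Gram matrix.

Since $i\ne a$, averaging over the nuisances replaces $x_ix_a^\top$ by $(Uu_i+\bar z)(Uu_a+\bar z)^\top$, where $\bar z=\mathbb Ez$. The joint law of the features is invariant under a common orthogonal transformation. Averaging over this transformation gives

$$
\frac{u_i\cdot u_a}{m+1}UU^\top+\bar z\bar z^\top.
$$

The second term cancels by (12). Thus $\nabla_{Q_\ell}\mathcal L$ is a multiple of $UU^\top$. Its inner product with $UU^\top$ is $\partial\mathcal L/\partial w_\ell$, and $\|UU^\top\|_F^2=m+1$. Induction gives (4). ∎

## C Proof of Lemma 2

Lemma 6 gives $|\sqrt{\mathcal L}-\sqrt B|\lesssim\sqrt V$ on the box. So $\mathcal L\lesssim B+V$ and $B\lesssim\mathcal L+V$, and it suffices to prove the second assertion.

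Write $\hat y=\sum_i\alpha_iy_i$. Independence of the noise gives $\mathcal L\ge\sigma^2\mathbb E\sum_i\alpha_i^2$. We bound this sum on $\mathcal G$.

Use the pseudometric $\operatorname{dist}(u,u')=\min\{|u-u'|,|u+u'|\}$. Put $h_\ell=\min\{\langle w_\ell\rangle,\overline W\}^{-1/2}$ and $h=\min_\ell h_\ell$. Regard $A_\ell$ as a Markov transition matrix on tokens. Three facts hold.

1. A ball of radius $r\ge\overline W^{-1/2}$ contains $\lesssim Nr^m$ labeled tokens. For $r\le1$, apply $\mathcal G$ and (7) with $\langle w\rangle=r^{-2}$ at the center and its antipode. For $r>1$ the claim is trivial.
2. A step of $A_\ell$ from any token has expected length $\lesssim h_\ell$. If $\langle w_\ell\rangle\le\overline W$, this follows from (10). It extends to larger weights because the row average of $1-\varsigma u_a\cdot u_i$ decreases with $|w|$: its derivative is minus a variance.
3. If $\langle w_\ell\rangle\le\overline W$, a step lands in a given ball of radius $r\ge\overline W^{-1/2}$ with probability $\lesssim(r/h_\ell)^m$. This follows from Fact 1, (7) and (10).

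Fix a large constant $\Lambda$. At most $D-1$ of the $h_\ell$ exceed $h$. Hence one of the $D$ intervals $(h\Lambda^{2n},h\Lambda^{2n+2}]$, $0\le n<D$, contains none of them. For that $n$, set $r=h\Lambda^{2n+1}$. Every layer is either *fine*, with $h_\ell\le r/\Lambda$, or *coarse*, with $h_\ell>\Lambda r$. At least one layer is fine, and every coarse layer has $\langle w_\ell\rangle<\overline W$.

The coefficients $\alpha_i$ form the query row of

$$
I-(I-A_D)\cdots(I-A_1)=\sum_{\emptyset\ne J\subseteq[D]}(-1)^{|J|+1}A_J,
$$

where $A_J$ is the ordered product over $J$. The query row of $A_J$ is the law of the endpoint of a walk started at the query. Let $\mathcal B$ be the set of labeled tokens within distance $r$ of the query.

If all layers in $J$ are fine, Fact 2 and Markov's inequality show that the walk ends in $\mathcal B$ with probability $1-O(1/\Lambda)$.

Otherwise, consider the last coarse step. For the walk to end in $\mathcal B$, either this step lands within $2r$ of the query, or the later fine steps travel more than $r$. By Facts 2 and 3, this has probability $O(1/\Lambda)$.

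The signs $(-1)^{|J|+1}$ sum to one over the nonempty sets of fine layers. Thus $\sum_{i\in\mathcal B}\alpha_i=1+O(1/\Lambda)\ge1/2$ for large $\Lambda$. Cauchy–Schwarz and Fact 1 give

$$
\sum_i\alpha_i^2\ge\frac1{4|\mathcal B|}\gtrsim\frac1{Nh^m}=V(\min\{W,\overline W\}).
$$

Since $\mathbb P(\mathcal G)\ge1/2$, the proof is complete. ∎

## D Proof of Lemma 3

Put $r_k=\prod_\ell(1-\lambda_k(w_\ell))$. For real $k\ge1$, define

$$
\bar r(k)=\prod_\ell\min\{1,k^2/\omega_\ell\},\qquad \beta(k)=k^{-2s-1}\bar r(k)^2.
$$

Uniformly in $\mathbf w$, we have $\beta(k)\asymp\beta(k')$ whenever $k\asymp k'$. We call this the doubling property.

Lemma 4 gives $|r_k|+|\tilde\partial_\ell r_k|\lesssim\bar r(k)$. For odd $k$ it also gives $r_k\gtrsim\bar r(k)$, since a negative weight contributes a factor of at least one. By doubling,

$$
B\asymp\sum_{k\ge1}\beta(k),\qquad \mathbb E\|\tilde\partial_\ell\mathcal Rf\|^2\lesssim B.\tag{13}
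$$

For $x\ge1$ and $n\in\{j,D\}$, splitting the sum at $\sqrt x$ gives

$$
\sum_{k\ge1}k^{-2s-1}\min\{1,k^2/x\}^{2n}\asymp\Phi(x).\tag{14}
$$

Here we use that $2j>s$ if $s<2D$, and that $j=D$ otherwise.

**(a)** We have $\min\{1,k^2/W\}^D\le\bar r(k)\le1$. The bounds on $B$ follow from (13) and (14). The derivative bound follows from (13) and Cauchy–Schwarz.

**(b)** At least $j$ layers have $\omega_\ell\ge v$. Thus $\bar r(k)\le\min\{1,k^2/v\}^j$, which gives $B\lesssim\Phi(v)$.

A leading layer has $w_\ell\ge0$, so every term of

$$
-\tilde\partial_\ell B=2\sum_{k\ge1}\mu_kr_k^2\,\frac{\tilde\partial\lambda_k(w_\ell)}{1-\lambda_k(w_\ell)}
$$

is nonnegative. By Lemma 4, each term with odd $k\le\max\{1,\sqrt{c_0v}\}$ is $\gtrsim\beta(k)$. Doubling gives

$$
-\tilde\partial_\ell B\gtrsim B_{\rm low}:=\sum_{k\le\sqrt v}\beta(k)\gtrsim v^{-s}\bar r(\sqrt v)^2.
$$

At most $j-1$ layers have $\omega_\ell>v$. For $k>\sqrt v$, it follows that

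$$
\bar r(k)\le\bar r(\sqrt v)\big(\min\{k^2,W\}/v\big)^{j-1}.
$$

Since $2(j-1)\le s$,

$$
\sum_{k>\sqrt v}\beta(k)\le v^{-s}\bar r(\sqrt v)^2\sum_{k>\sqrt v}k^{-2s-1}\min\{k^2,W\}^s\lesssim B_{\rm low}\log(eW/v).
$$

Hence $B\lesssim B_{\rm low}\log(eW/v)$, as required.

**(c)** Substitute $\mathsf{err}=\mathcal Rf(u_{N+1})+\Delta$ into $\tilde\partial_\ell\mathcal L=2\mathbb E[\mathsf{err}\,\tilde\partial_\ell\mathsf{err}]$. The term without $\Delta$ is $\tilde\partial_\ell B$. Bound the others by Cauchy–Schwarz, (13) and Lemma 6. ∎

## E Proofs for the Convergence Dynamics

### E.1 Proof of Proposition 2

Suppose that $t<T$ and $v_t\ge\max\{1+w_0,\rho W_t\}$, as holds at $t=0$. By (6) and Lemma 3(a), weight $\ell$ moves by at most $C\eta B_t/\langle w_\ell\rangle$. Since $\eta B_t\lesssim1$, both $\langle w_\ell\rangle^2$ and $\omega_\ell^2$ increase by at most $C_1\eta B_t$. As $v_t\ge1$, it is the $j$-th largest $\omega_\ell$. Therefore

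$$
W_{t+1}^2\le W_t^2+C_1\eta B_t,\qquad v_{t+1}\le(v_t^2+C_1\eta B_t)^{1/2}.\tag{15}
$$

Take $\delta$ to be a sufficiently small multiple of $1/\log(e/\rho)$. By Lemma 3(b), every leading layer then has $-\tilde\partial_\ell F\gtrsim B_t/\log(e/\rho)$. Its weight increases, and $(1+w_\ell)^2$ increases by at least $c_1\eta B_t/\log(e/\rho)$. There are at least $j$ leading layers. Even if the ordering of the layers changes, we obtain $v_{t+1}\ge v_t$ and

$$
v_{t+1}^2\ge v_t^2+\frac{c_1\eta B_t}{\log(e/\rho)}.\tag{16}
$$

The constants $c_1,C_1$ do not depend on $\rho$. Choose $\rho$ so that $C_1\rho^2\log(e/\rho)\le c_1$. Then (15) and (16) show that **$v_t^2-\rho^2W_t^2$ is nondecreasing**. This closes the induction for all $t\le T$.

Lemma 3 now gives $B_t\asymp\Phi(v_t)\asymp\Phi(W_t)$. Hence, for $t<T$,

$$
v_{t+1}^2-v_t^2\asymp\eta\Phi(v_t),\qquad v_{t+1}\asymp v_t.
$$

The function $\Psi(x)=x^2/\Phi(x)$ satisfies $d\Psi/d(x^2)\asymp1/\Phi(x)$ on $[1,\infty)$. Thus $\Psi(v_{t+1})-\Psi(v_t)\asymp\eta$, and $\Psi(W_t)\asymp\tau:=1+\eta t$.

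Inverting gives $W_t\asymp(\tau(\log(e\tau))^\iota)^{1/(\gamma+2)}$, and so $\Phi(W_t)\asymp W_t^2/\tau\asymp\mathcal E(\tau)$. In particular $T$ is finite. The bound on $W_T$ follows from (15). ∎

### E.2 Proof of Proposition 3

Suppose that $\mathbf w^{(t)}$ lies in the box and $F(\mathbf w^{(t)})\le F(\mathbf w^{(T)})$. Then $\Phi(W_t)+V(W_t)\lesssim\varepsilon_N$, which forces $W_t\asymp W_*$.

The next step has bounded length, and $\overline W/W_*\to\infty$. Its whole segment therefore lies in the box. For small constant $\eta$, the Hessian bound and the descent lemma give $F(\mathbf w^{(t+1)})\le F(\mathbf w^{(t)})$.

Induction proves $W_t\asymp W_*$ and $B_t+V_t\lesssim\varepsilon_N$ for all $t\ge T$. The reverse bound follows from $V_t\asymp V(W_*)$. ∎

### E.3 Proof of Theorem 1

We prove the law for the iteration (4), started at zero, with any objective $F$ that satisfies on the box

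$$
|F-\mathcal L|+\max_\ell|\tilde\partial_\ell F-\tilde\partial_\ell\mathcal L|\le\delta'(B+V),\qquad \|\nabla^2F\|\lesssim1,\tag{17}
$$

where $\delta'$ is a sufficiently small constant. By (8), this includes $F=\mathcal L$.

By Lemmas 2 and 3, $F\asymp\mathcal L\asymp B+V$ and $\|\nabla F\|\lesssim1$ on the box. Set $W_{\rm e}=c_2W_*$ with $c_2<1$. If $W\le W_{\rm e}$, then

$$
V/B\lesssim V(W_{\rm e})/\Phi(W_*)\lesssim c_2^{m/2}.
$$

For small $c_2$ and $\delta'$, Lemma 3(c) and (17) imply (6). So Proposition 2 applies with $w_0=0$.

For $t\le T$ we have $W_t\lesssim W_*$. Hence $V_t\lesssim\varepsilon_N\lesssim\Phi(W_t)$, and

$$
\mathcal L(\mathbf w^{(t)})\asymp\mathcal E(1+\eta t)\gtrsim\varepsilon_N.
$$

At time $T$ we have $W_T\asymp W_*$. Therefore $F(\mathbf w^{(T)})\asymp\mathcal E(1+\eta T)\asymp\varepsilon_N$ and $\eta T\asymp W_*^2/\varepsilon_N$.

For $t\ge T$, Proposition 3 gives $\mathcal L(\mathbf w^{(t)})\asymp\varepsilon_N$. Since $\mathcal E$ is nonincreasing, also $\mathcal E(1+\eta t)\lesssim\varepsilon_N$. The two ranges, together with Lemma 1, prove the theorem. ∎

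## F Proof of Theorem 2

**(a)** We use the standard posterior covariance argument, as in [23]. For later use, we allow any $p\in\mathcal P$ and reveal it to the predictor, along with all features.

A network's loss depends on the task law only through $\mathbb E[f(u)f(u')]$. It is therefore enough to treat the centered Gaussian field with this kernel. By (A3), its coefficients in an orthonormal harmonic basis are independent, with variance $\mu_k/d_k\asymp k^{-2s-m}$ in degree $k\ge1$.

Let $J=\lceil N^{1/(2s+m)}\rceil$. Reveal all coefficients except the $n\asymp J^m$ coefficients of degrees $1,\dots,J$. Their posterior precision matrix is

$$
\Gamma=\operatorname{diag}(d_k/\mu_k)+\sigma^{-2}\sum_{i\le N}\phi(u_i)\phi(u_i)^\top,
$$

where $\phi$ lists the corresponding harmonics. Since $p$ is bounded above, $\mathbb E\operatorname{tr}\Gamma\lesssim n(J^{2s+m}+N)\lesssim nN$. Since $p\ge c_p$, every predictor has risk at least

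$$
c_p\,\mathbb E\operatorname{tr}\Gamma^{-1}\ge\frac{c_pn^2}{\mathbb E\operatorname{tr}\Gamma}\gtrsim\frac nN\asymp N^{-\frac{2s}{2s+m}}.
$$

**(b)** If $W\le W_*$, Lemmas 2 and 3(a) give $\mathcal L\gtrsim\Phi(W_*)$. Otherwise Lemma 2 gives $\mathcal L\gtrsim V(W_*)$.

**(c)** At depth one, $\hat y=\sum_i\alpha_iy_i$ for a probability vector $\alpha$ determined by the inputs. Write $u=u_{N+1}$. The kernel in (A3) equals $\sum_k\mu_kG_k(u\cdot u')$, and each summand is positive semidefinite. Keeping only $k=1$ gives

$$
\mathcal L\ge\mathbb E\Big[\mu_1\Big|u-\sum_i\alpha_iu_i\Big|^2+\sigma^2\sum_i\alpha_i^2\Big].
$$

Let $h=N^{-1/(4+m)}$. With probability at least $1/2$, at most $CNh^m$ labeled features lie within Euclidean distance $2h$ of $u$. Work on this event.

If $\sum_i\alpha_i(1-u\cdot u_i)\ge h^2$, the first term is at least $\mu_1h^4$. Otherwise $\sum_i\alpha_i|u-u_i|^2<2h^2$, so at least half the weight lies within distance $2h$. The second term is then $\gtrsim1/(Nh^m)=h^4$. ∎

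## G Proof of Theorem 3

At $Q_\ell=w_\ell I$, all augmented copies of a prompt have the same loss and the same coefficients $c_{ai}$ in the gradient expansion (12). The average of $Ou_iu_a^\top O^\top$ over signed permutation matrices $O$ is $(u_i\cdot u_a)I/(m+1)$. Hence gradient descent follows (4).

After subtracting a constant from the objective, we may take $F$ to be the average of $\mathsf{err}\,(\mathsf{err}+2\xi_{N+1})$ over the $M$ original prompts. Then $\mathbb EF=\mathcal L$. By Appendix E.3, it suffices to prove (17) with probability at least $1-1/N$.

**A fixed point of the box.** Each summand of $F$ or $\tilde\partial_\ell F$ is a product $X_1X_2$, where

$$
(X_1,X_2)=(\mathsf{err},\ \mathsf{err}+2\xi_{N+1})\quad\text{or}\quad(\tilde\partial_\ell\mathsf{err},\ 2\,\mathsf{err}+2\xi_{N+1}).
$$

Lemma 6 and (13) give $\mathbb EX_1^2\lesssim B+V$. On that prompt's event $\mathcal G$, (10) extends the coefficient bound to $\tilde\partial_\ell\mathsf{err}$. Thus $\mathbf 1_{\mathcal G}X_1$ and $\mathbf 1_{\mathcal G}X_2$ have bounded sub-Gaussian norms.

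Let $Z=\mathbf 1_{\mathcal G}X_1X_2$. Split according to whether both factors are at most $C\sqrt{\log N}$ in absolute value. For integers $n\ge2$,

$$
\mathbb E|Z|^n\le(C\log N)^{n-1}\mathbb EX_1^2+C^nn!/N\le n!\,(C'\log N)^{n-1}(B+V),
$$

where we used $V\ge1/N$. By Bernstein's inequality, the sample mean of $Z$ deviates from its expectation by more than $\delta'(B+V)/8$ with probability at most

$$
2\exp\big(-c\delta'^2M(B+V)/\log N\big).
$$

Since $B+V\gtrsim\varepsilon_N$, this is below any prescribed inverse power of $N$ when the constant in the assumption on $M$ is large.

By the coefficient bound, each entry of $\nabla^2F$ is an average of independent variables with bounded sub-exponential norm. It is bounded by a constant except with probability $2e^{-cM}$.

**Uniformity.** For one prompt, let $\Xi=\sum_{i\le N+1}(f(u_i)^2+\xi_i^2)$. On the box, the summands of $F$, $\tilde\partial_\ell F$ and $\nabla^2F$, and their Lipschitz constants, are at most $C\overline W\Xi$.

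By (9), $\mathbb E[\mathbf 1_{\mathcal G^c}\overline W\Xi]$ is smaller than every inverse power of $N$. Markov's inequality shows that, with probability $1-O(N^{-2})$, prompts outside $\mathcal G$ contribute at most $N^{-2}$ uniformly in $\mathbf w$, and the sample mean of $\Xi$ is at most $N^3$.

All quantities in (17) then have Lipschitz constants polynomial in $N$, while $B+V\ge1/N$. A union bound over a sufficiently fine net of polynomial size proves (17). ∎

## H Proof of Theorem 4

For non-uniform inputs, the operators $R_{w,p}$ need not commute. We show that their product nevertheless agrees with $\mathcal R$ to leading order.

**Lemma 7.** *Let $s<2D$, $p\in\mathcal P$ and $v\ge\max\{1,\rho W\}$. With $\kappa=(2j-s)/(2j+1)>0$,*

$$
\mathbb E\|(\mathcal R_p-\mathcal R)f\|^2+\sum_\ell\mathbb E\|\tilde\partial_\ell(\mathcal R_p-\mathcal R)f\|^2\lesssim W^{-s-\kappa}.
$$

*Proof.* The operator $E_w=S_{w,p}-S_w$ has kernel

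$$
K_w(u,u')\,\frac{p(u')-S_wp(u)}{S_wp(u)}.
$$

Densities in $\mathcal P$ are uniformly Lipschitz. Compare $p$ with $p(\varsigma u)$, and use (7) and $\int\tilde\partial K_w\,d\pi=0$. This gives

$$
|p(u')-S_wp(u)|+|\tilde\partial S_wp(u)|\lesssim\langle w\rangle^{-1/2}(1+\sqrt\theta).
$$

Since $|\nabla_{u'}\theta|\le\sqrt{2\langle w\rangle\theta}$, we also have

$$
|\nabla_{u'}K_w|+|\nabla_{u'}\tilde\partial K_w|\lesssim\langle w\rangle^{1/2}(1+\theta)^2K_w.
$$

The kernels of $E_w$ and $\tilde\partial E_w$, and their gradients in $u'$, are therefore bounded by $CK_{w/2}$. As $S_{w/2}$ is an $L^2$ contraction, their adjoints map $L^2$ boundedly to $H^1$. By duality, $E_w$ and $\tilde\partial E_w$ map $H^{-1}$ boundedly to $L^2$, uniformly in $w$.

Now telescope:

$$
\mathcal R_p-\mathcal R=-\sum_\ell R_{w_D,p}\cdots R_{w_{\ell+1},p}\,E_{w_\ell}\,(I-S_{w_{\ell-1}})\cdots(I-S_{w_1}).
$$

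The factors to the left of $E_{w_\ell}$ are bounded on $L^2$, and those to its right are bounded on $H^{-1}$. The same holds for their scaled derivatives. So $\mathcal R_p-\mathcal R$ and its derivatives $\tilde\partial_\ell$ map $H^{-1}$ boundedly to $L^2$.

These operators also map $H^{2j}$ to $L^2$ with norm $\lesssim W^{-j}$. To see this, apply Lemma 5 to each of $\mathcal R_p$ and $\mathcal R$, with $b=2$ on $j$ leading layers and $b=0$ on the others.

Use the second bound on the components of $f$ of degree at most $J$, and the first on the rest. By (A1) and (A2), the quantity in the lemma is

$$
\lesssim W^{-2j}J^{4j-2s}+J^{-2s-2}.
$$

Take $J=W^{j/(2j+1)}$. ∎

*Proof of Theorem 4.* The joint law of the features is orthogonally invariant, so Appendix B again gives (4).

By (A3), $\mathbb E(\mathcal Rf(u))^2$ and $\mathbb E(\tilde\partial_\ell\mathcal Rf(u))^2$ do not depend on $u$. The first equals $B$, and the second is $\lesssim B$. Apply Lemmas 6 and 7 conditionally on $p$. On the part of the box where $v\ge\max\{1,\rho W\}$, they give

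$$
|\sqrt{\mathcal L}-\sqrt B|\lesssim\sqrt{V'},\qquad |\tilde\partial_\ell\mathcal L-\tilde\partial_\ell B|\lesssim\sqrt{BV'}+V',\qquad V'=V+W^{-s-\kappa}.
$$

Set $W_{\rm e}=c_2W_*$. If $1+w_0\le W\le2W_{\rm e}$, then $V'/B\lesssim c_2^{m/2}+(1+w_0)^{-\kappa}$. Choose $c_2$ small and $w_0$ large. Then (6) holds, and $\mathcal L\asymp B$ on this part of the box.

Proposition 2 gives $\mathcal L(\mathbf w^{(t)})\asymp\mathcal E(1+\eta t)\gtrsim\varepsilon_N$ for $t\le T$, and the loss at time $T$ is of order $\varepsilon_N$. Afterwards the loss is nonincreasing by (8). It remains $\gtrsim\varepsilon_N$ by Appendix F(a), while $\mathcal E(1+\eta t)\lesssim\varepsilon_N$. ∎

## I Proof of Proposition 1

By Appendix E.3, the stated number of steps exceeds $T$. Hence $B\lesssim W_*^{-\gamma}$ and $W\asymp W_*$. Let $n=\lceil\gamma/2\rceil$, and let $\omega$ be the $n$-th largest $\omega_\ell$. We claim that $\omega\gtrsim W_*$.

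If $s<2D$, keep the degrees of order $\sqrt\omega$ in (13). This gives

$$
W_*^{-s}\gtrsim B\gtrsim\omega^{-s}\bar r(\sqrt\omega)^2\gtrsim\omega^{-s}(\omega/W_*)^{2n-2}.
$$

The claim follows because $s>2n-2$.

If $s>2D$, then $n=D$. Degree one gives $W_*^{-2D}\gtrsim B\gtrsim\omega^{-2}W_*^{-2D+2}$, which again proves the claim.

Apply Lemma 5 with $b=\gamma/n\le2$ on the $n$ layers with the largest $\omega_\ell$, and with $b=0$ on the others. We obtain $\|\mathcal R_pg\|\lesssim W_*^{-\gamma/2}\|g\|_{H^\gamma}$. Lemma 6, applied to the fixed function $g$, now gives

$$
\mathbb E\big(\hat y-g(u_{N+1})\big)^2\lesssim\|\mathcal R_pg\|^2+V\lesssim W_*^{-\gamma}+\frac{W_*^{m/2}}N\lesssim N^{-\frac{2\gamma}{2\gamma+m}},
$$

uniformly over $\|g\|_{H^\gamma}\le1$ and $p\in\mathcal P$. ∎
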